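# Backpropagation by Pure Operator Overloading: Cheap by Need, Expensive by Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least intrusive way to differentiate a program is to overload its arithmetic and leave everything else alone. Brunel, Mazza and Pagani gave an effect-free transformation of this kind with the efficiency of backpropagation. Their analysis needs an extra rewriting rule, linear factoring, which recognizes shared subterms, and its known efficient realizations either use side effects or rewrite the whole program. We show that whether this can be avoided depends on the evaluation strategy.

Under call-by-need, we construct a pure deterministic combinator that computes the gradient of any overloaded higher-order program of cost $T$ in $O(T\log^2T)$ steps. It rests on a fact of independent interest: a pure lazy program can recover the sharing in a computation in near-linear time, without pointer equality, fresh names or hashing.

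Under call-by-value, we prove that every pure deterministic combinator has polynomial overhead. For $n$ inputs the overhead is $\Omega(n/\log n)$ if the program is run once, which nearly matches forward mode, and $\Omega(\sqrt{n/\log n})$ however often it is run.

## 1 Introduction

Training a neural network means computing, many times over, the gradient of a function with a very large number $n$ of inputs. Forward mode automatic differentiation does this at $n$ times the cost of the function. Reverse mode, or *backpropagation*, does it at a constant multiple of that cost [10]. As models have become ordinary programs, with loops and higher-order functions, one wants this efficiency without constraining the way programs are written.

The most convenient method is *operator overloading*. The real numbers are replaced by a richer type, the arithmetic operations are redefined, and the program is otherwise untouched. Differentiation is then a library function. Brunel, Mazza and Pagani [4] gave a logical account of this method. Their transformation is the identity on the $\lambda$-structure, uses no effects, and matches the cost of backpropagation. That cost is measured in a calculus with the *linear factoring* rule

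$$x^*t+x^*u\;\longrightarrow\;x^*(t+u),$$

and the cost of finding redexes is left open in [4, Sect. 7]. To fire this rule, an evaluator must notice that two functions are the same one, which ordinary evaluators do not do. So the following question remains.

> Can reverse mode be obtained by overloading alone, in an ordinary pure language, at a cost close to that of the original program?

This paper answers the question for both standard evaluation strategies.

1. **By need, it can** (Theorem 5.4). One pure deterministic term computes the gradient of every overloaded simply typed program of cost $T$ in $O(T\log^2T)$ steps. It runs the program once, and the bound counts all bookkeeping.
2. **By value, it cannot** (Theorem 6.1). If a pure deterministic term runs the program at most $P$ times and has overhead $\rho$, then $P\rho=\Omega(n/\log n)$. This holds already for straight-line programs computing linear functions, and even with exact real arithmetic and arbitrary smooth primitives at unit cost. A similar bound holds for machine words.

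The first result comes from a general one (Theorem 5.3). A pure lazy library can turn an overloaded computation into its maximally shared graph in time near-linear in the length of the computation, although the corresponding tree may be exponentially larger. The second result shows that no pure strict library can do so. The two strategies are therefore separated by a polynomial factor on this task.

**Related work.** Efficient overloading is known with effects: references and delimited continuations [23], a mutable stack or effect handlers [7], or effects hidden behind a pure interface [13]. We use the tagless-final interface [5], adopted for differentiation by de Vilhena and Pottier [7].

The other known route gives up overloading. Krawiec et al. [14] and Smeding and Vákár [21] translate the whole program into a monad that generates identifiers. The latter derive their algorithm from linear factoring, and obtain logarithmic overhead without mutation and constant overhead with it. Efficient CHAD [22] has comparable bounds and rewrites variables, bindings and closures. These overheads are smaller than ours, but the algorithms need the source code. For pure deterministic overloading we know of no earlier worst-case bound better than that of forward mode.

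Recovering sharing is an old problem for embedded languages. The usual solutions are impure primitives [6, 9], an explicit sharing construct supplied by the programmer [12], or trusted pointer operations [19]. Selsam, Hudon and de Moura [19] stress that a pure traversal of an ordinary inductive term takes time proportional to its tree size. Our algorithm is consistent with this, since overloading lets us choose what the constructors store.

Pippenger [18] separated pure strict programs from impure ones by a logarithmic factor, and Bird, Jones and de Moor [3] showed that laziness closes the gap on his problem. Larger gaps are excluded there by a simulation that rewrites the entire program. That simulation is unavailable when, as here, part of the program is a higher-order argument.

Our algorithm uses four classical devices: value numbering [8], circular programs [2], lazy memo tables [11] and a dyadic decomposition of time [1]. What is new is the use of a circular program to let each node search for its own number, and the proof that this search is cheap. Our lower bound eliminates one run of the program at a time, in the spirit of round elimination [17].

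**Contents of the paper.** Sect. 2 recalls why sharing is the obstacle, and Sect. 3 explains both results informally. Sect. 4 fixes the language and the cost models. Sect. 5 proves the upper bound and Sect. 6 the lower bound. Sect. 7 discusses what remains open.

## 2 A Short Course in Overloading and Sharing

Forward mode is easy to obtain by overloading. Each number is paired with its gradient, a vector of length $n$, and each operation applies the chain rule to these vectors. The overhead is $O(n)$.

Reverse mode postpones this work. Each number records the operation that produced it and points to the operands. Afterwards, derivatives are propagated from the output back to the inputs. Consider the program

$$\mathsf{let}\ z_1=z_0+z_0\ \mathsf{in}\ \cdots\ \mathsf{let}\ z_N=z_{N-1}+z_{N-1}\ \mathsf{in}\ z_N .$$

It builds $N$ records, but a pure traversal sees a tree with $2^N$ leaves. Backpropagation is efficient because it adds up all contributions to a node before passing them on. Linear factoring expresses exactly this, and it requires knowing when two pointers lead to the same node.

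A pure program cannot tell $\mathsf{let}\ z=e\ \mathsf{in}\ z+z$ from $e+e$. Fortunately, it is enough to identify nodes whose expression trees are equal. This is a well-defined pure computation, and only its cost is in question.

## 3 Our Approach to Recovering Sharing

Let a depth-first traversal number the distinct subexpressions $1,2,3,\dots$ as it finishes them. After $j$ numbers have been issued it holds a table, which maps an operation and the numbers of its operands to a number. On meeting a node, the traversal must learn whether the node has a number, without exploring it again.

We cannot write a number into a node. However, a node can contain suspended computations, and call-by-need remembers their results. So we give every node, when it is created, a reference to *the list of all tables that the traversal will later produce*. A node can then look itself up in table $j$ by first asking its operands to do the same.

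Two difficulties arise. A node must never consult a table that does not exist yet. Moreover, if every node consults every table, the cost is quadratic.

Both are resolved by letting each node find its number by binary search, *presuming that tables not yet produced contain it*. For example, the search path to $5$ will be $1,2,4,8,6,5$. A node with number $5$ consults tables $1,2,4,6$ when asked at time $7$, and tables $1,2,4,8$ when asked at time $1000$. We will show that each node consults only $O(\log N)$ tables overall, including those consulted on behalf of its ancestors.

Under call-by-value, an operation must finish before the library has seen the rest of the graph. It has little time, so it cannot check that two large operands are equal. This lets an adversary hide one exceptional subtree among exponentially many equal ones. The library may run the program again, using what it has learned to detect the exception. But the exceptional subtree can hide another exception, and so on, one for each run.

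## 4 The Calculus and Its Cost Models

**Terms.** The host language is an untyped $\lambda$-calculus with constructors and scalars:

$$t,u::=x\mid\lambda x.t\mid t\,u\mid\mathsf{let}\ x=u\ \mathsf{in}\ t\mid\mathsf{letrec}\ \vec x=\vec u\ \mathsf{in}\ t\mid c(\vec t)\mid\mathsf{case}\ t\ \mathsf{of}\ \{c_i(\vec x_i)\to u_i\}\mid\underline r\mid f(\vec t)\mid t\le u .$$

It has no assignment, control operator, pointer comparison or source of randomness.

**Scalars.** The primitives $f$ form a finite set and have arity at most $\kappa$. We consider two models.

- In the *real model*, scalars are real numbers and primitives are $C^1$ functions on open sets. We put $w=1$.
- In the *word model*, scalars are $w$-bit words and primitives are arbitrary functions.

We work in the real model unless stated otherwise. Counters in our algorithm are integers of $O(\log T)$ bits, so its step count is the same with machine words.

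**Evaluation.** *Call-by-need* is the usual heap semantics [15]. Arguments and bindings are suspended, evaluated on first demand and then overwritten by their values. Demanding a suspension that is already under evaluation is an error. We count the transitions of the corresponding machine [20].

*Call-by-value* is the usual environment machine, with $\mathsf{letrec}$ restricted to functions. Again we count transitions. In both machines, a primitive operation or a variable lookup costs one step.

**Source programs.** As in [4], a source program is a simply typed term $x_1:\mathsf R,\dots,x_n:\mathsf R\vdash t:\mathsf R$. It may use functions, pairs, $\mathsf{let}$, numerals and symbols from a fixed set $\mathcal F=\{f_1,\dots,f_q\}\supseteq\{+,-,\times\}$. These symbols denote total functions which, along with their partial derivatives, are primitives. The program denotes a function $[\![t]\!]:\mathbb R^n\to\mathbb R$. Its *overloaded form* is the closed term

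$$\ulcorner t\urcorner:=\lambda\langle\mathit{num},f_1,\dots,f_q,[x_1,\dots,x_n]\rangle.\,t^\circ ,$$

where $t^\circ$ is $t$ with each $\underline r$ replaced by $\mathit{num}\ \underline r$ and each $f_i$ read as a variable.

The *cost* of $t$ is the number of steps taken by $\ulcorner t\urcorner$ when applied to the ordinary arithmetic and a list of scalars. It is at least $n$, since the list is unpacked. A *gradient combinator* is a closed term $W$ such that $W\,\ulcorner t\urcorner\,[r_1,\dots,r_n]$ evaluates to the list $\nabla[\![t]\!](\mathbf r)$.

**Graphs.** A *graph* $G$ is a source program $\mathsf{let}\ z_1=e_1\ \mathsf{in}\cdots\mathsf{let}\ z_N=e_N\ \mathsf{in}\ z_N$. Each $e_i$ is a numeral or a symbol applied to earlier variables, and every $z_i$ must be reachable from $z_N$. The size of $G$ is $|G|=n+N$, and its cost is $\Theta(|G|)$ under either strategy. The *unfolding* of a node is its expression tree, and the unfolding of $G$ is that of $z_N$.

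## 5 The Lazy Gradient Combinator

Table 1 gives the algorithm in Haskell-like notation. Tags are totally ordered. Tables are strict balanced search trees. All fields of `Node` and `State` are strict except `clock`, and `!` forces an argument. The call `mapM (ask j) cs` asks the nodes of `cs` from left to right and stops at the first `Nothing`.

```haskell
data Tag    = In Int | Lit Scalar | Op Symbol
data Tree a = Fork Int a (Tree a) (Tree a)
data Node   = Node  { tag, val, kids, clock }  -- clock :: Tree (Maybe Int)
data State  = State { time, table, tape }

tabulate f = spine 1 where
  spine j       = Fork j (f j) (between (j/2) j) (spine (2*j))
  between lo hi = let j = (lo+hi)/2
                  in  Fork j (f j) (between lo j) (between j hi)

index (Fork j x l r) i | i < j     = index l i
                       | i > j     = index r i
                       | otherwise = x

ask i v = if i == 0 then Nothing else go (clock v) where
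  go (Fork j x l r)
    | j > i     = go l
    | otherwise = case x of
        Just a  -> Just a
        Nothing -> if j == i then Nothing else go r

node past tg x cs = Node tg x cs (tabulate entry) where
  entry j = case mapM (ask j) cs of
    Nothing  -> Nothing
    Just ids -> lookup (tg, ids) (table (past j))

visit v s k = case ask (time s) v of
  Just a  -> k a s
  Nothing -> visitAll (kids v) s (\ids s1 ->
    let a  = time s1 + 1
        s2 = State a (insert (tag v, ids) a (table s1))
                     ((a, v, ids) : tape s1)
    in  s2 : k a s2)

visitAll []     s k = k [] s
visitAll (c:cs) s k =
  visit c s (\a s1 -> visitAll cs s1 (\ids s2 -> k (a:ids) s2))

reify p rs = last states where
  s0     = State 0 empty []
  states = s0 : visit root s0 (\_ _ -> [])
  cells  = tabulate (\j -> tail (cell (j-1)))
  cell j = if j == 0 then states else index cells j
  past j = head (cell j)
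  root   = p (num, lift f1, ..., lift fq, inputs)
  num r  = node past (Lit r) r []
  inputs = [ node past (In i) r [] | (i, r) <- zip [1..] rs ]
  lift f (!a1, ..., !ak) =
    node past (Op f) (f (val a1, ..., val ak)) [a1, ..., ak]
```

*Table 1. Recovering the graph of an overloaded program. The definition is circular: `root` refers to `past`, which refers to `states`, which traverses `root`.*

The value `tabulate f` is an infinite binary search tree on the positive integers. Its right spine is $1,2,4,8,\dots$, and the left subtree at $2^k$ is the balanced tree on the integers strictly between $2^{k-1}$ and $2^k$. Subtrees for empty intervals are never reached. The search path to $i$ has at most $2\lceil\log_2 i\rceil+1$ forks.

Let $I(j)$ be the set of integers whose search path passes through $j$. It is an interval containing $j$, and $I(i)\subseteq I(j)$ whenever $i\in I(j)$. We call the suspension at fork $j$ of `clock v` the *entry* $(v,j)$.

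### 5.1 Recovering Computational Graphs

Forcing `root` runs the program and touches no clock. It leaves in the heap an acyclic graph of nodes. Let $N\ge2$ bound the number of nodes reachable from `root`. Two nodes are in the same *class* if they have the same unfolding.

We compare Table 1 with an ideal *sweep*, which knows the classes. Its *time* is the number of classes numbered so far. On meeting a node whose class is numbered, it does nothing. Otherwise it *enters* the node, meets its kids in order, and then gives its class the next number. It starts by meeting the root.

While a node is entered and unfinished, only nodes with smaller unfoldings are met. Hence each class is entered exactly once. Write $\mathrm{arr}(v)$ for the time at which the class of $v$ is entered, and $\mathrm{id}(v)$ for its number.

The *key* of $v$ is its tag together with the numbers of its kids. Keys correspond bijectively to classes. The table at time $j$ maps the keys of the first $j$ classes to their numbers. Two facts follow.

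- **(S1)** If $c$ is a kid of $v$, then $\mathrm{id}(c)<\mathrm{id}(v)$.
- **(S2)** $\mathrm{id}(v)\le j$ if and only if all kids of $v$ have numbers at most $j$ and the key of $v$ is in the table at time $j$.

**Lemma 5.1 (the circular definition is productive).** *The list `states` evaluates to the sequence of states of the sweep. Each entry $(v,j)$ that is demanded, and each call `ask j v` that is made, returns `Just` $\mathrm{id}(v)$ if $\mathrm{id}(v)\le j$, and `Nothing` otherwise.*

*Proof.* The function `visit` is the sweep in continuation-passing style, with `ask` in place of the knowledge of classes. It emits one list cell for each number issued. We argue by induction on its successive calls to `ask`.

Consider such a call at time $m$. Cells $0,\dots,m$ of `states` have been evaluated and hold the right states, and `last` is evaluating the tail of cell $m$. For $j\le m$, the expression `past j` takes only the tails of cells $0,\dots,j-1$. It therefore returns the state at time $j$.

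We prove the claim for all indices $j\le m$ by an inner induction on the height of $v$. An entry $(v,j)$ evaluated earlier is right by the outer induction. If it is evaluated now, it calls `ask j` on kids of $v$ and then possibly consults `past j`. It is right by the inner induction and (S2).

The call `ask 0 v` is trivially right. For $j\geq 1$, the call `ask j v` follows the search path to $j$ and demands only entries of index at most $j$. It returns the first positive answer, and returns `Nothing` only if the entry $(v,j)$ does. So it is right too.

Finally, no suspension is demanded during its own evaluation. Entries of $v$ demand only entries of proper descendants. Elements of `cells` demand only elements of smaller index. Each state depends only on earlier states and on answers already obtained. The tail of cell $m$ is not demanded. ∎

**Lemma 5.2 (two paths).** *If the entry $(v,j)$ is ever demanded, then $j$ lies on the search path to $\mathrm{id}(v)$ or on the search path to $\mathrm{arr}(v)$.*

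*Proof.* Fix a call to `ask` made by `visit` on a node $v_0$ at time $m\ge1$. Put $e(v)=\min(\mathrm{id}(v),m)$. Say that a call `ask i v` is *well aimed* if $i\le m$, and either $\mathrm{id}(v)\le i$ or $e(v)\in I(i)$. The initial call is well aimed.

*(a) A well-aimed call demands only entries $(v,j)$ with $j\le m$ and $e(v)\in I(j)$.*

Suppose first that $\mathrm{id}(v)\le i$. The search turns left only at forks $j>i\ge\mathrm{id}(v)$. It turns right only after a negative answer, that is, when $j<\mathrm{id}(v)$. So it stays on the path to $\mathrm{id}(v)=e(v)$. In the other case, $j$ is on the path to $i$, and $e(v)\in I(i)\subseteq I(j)$.

*(b) Such an entry makes only well-aimed calls.*

It calls `ask j c` for kids $c$ of $v$. If $\mathrm{id}(c)>j$, then $j\le e(c)\le e(v)$ by (S1). Both $j$ and $e(v)$ lie in the interval $I(j)$, so $e(c)$ does too.

By (a) and (b), every entry $(v,j)$ demanded during this call lies on the path to $e(v)$. If $\mathrm{id}(v)\le m$, we are done. It remains to show that $\mathrm{arr}(v)=m$ for every node $v$ that is asked and is unnumbered at time $m$.

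If $v_0$ is numbered, there is no such node, by (S1). Otherwise let $v_{k+1}$ be the first unnumbered kid of $v_k$, for as long as one exists. Suppose an entry of $v$ asks an unnumbered kid $c$. Then $v$ is unnumbered by (S1). All earlier kids of $v$ answered positively, so $c$ is the first unnumbered kid of $v$. By induction, every unnumbered node asked is one of the $v_k$. The sweep enters all of these before it issues another number, so $\mathrm{arr}(v_k)=m$. ∎

**Theorem 5.3 (pure recovery of sharing).** *Let $t$ have call-by-need cost $T$. Then `reify` $\ulcorner t\urcorner$ $\mathbf r$ returns in $O(T+N\log^2N)$ call-by-need steps, where $N=O(T)$. Its tape lists the distinct subexpressions of the computation of $t$, once each, in reverse topological order.*

*Proof.* A well-typed program inspects a value of type $\mathsf R$ only by passing it to an operation. The function `lift f` forces its arguments as $f$ does and returns after $O(1)$ further steps. So the evaluation of `root` follows the ordinary evaluation of $t$ step by step, with nodes in place of their `val` fields. It takes $O(T)$ steps and creates $O(T)$ nodes.

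The description of the tape follows from Lemma 5.1. We count the remaining steps, charging each suspension separately. Each is evaluated at most once.

- A call to `ask`, `index`, `lookup` or `insert` costs $O(\log N)$, apart from the entries and elements it demands.
- There are at most $1+\kappa N$ calls to `visit`, and at most $N$ elements of `cells` are evaluated. Each costs $O(\log N)$.
- An entry makes at most $\kappa$ calls to `ask`, one to `index` and one to `lookup`. So it costs $O(\log N)$.

By Lemma 5.2, $O(N\log N)$ entries are evaluated. The total is $O(N\log^2N)$. ∎

Nothing here depends on the meaning of the symbols. The theorem applies to any embedded language of finite expressions with bounded arities and totally ordered tags.

### 5.2 Gradients of Higher-Order Programs

Let `grad` be `reify` followed by the classical backward pass. This pass keeps a finite map $\alpha$ from numbers to scalars. Initially $\alpha$ is $1$ at the number of the root and $0$ elsewhere. For each tape item $(a,v,[a_1,\dots,a_k])$ in turn, if $v$ has tag `Op f` and its kids have values $\mathbf y$, the pass performs the persistent updates

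$$\alpha(a_i)\leftarrow\alpha(a_i)+\partial_if(\mathbf y)\cdot\alpha(a)\qquad(i=1,\dots,k).$$

The $i$-th output is the value of $\alpha$ at the item tagged `In i`, or $0$ if there is none.

**Theorem 5.4.** *Under call-by-need, `grad` is a gradient combinator. On a program of cost $T$, it calls the program once and takes $O(T\log^2T)$ steps. The constant depends only on $\mathcal F$.*

*Proof.* Since $t$ has no conditionals, the unfolding of `root` does not depend on $\mathbf r$. It evaluates to $[\![t]\!](\mathbf r)$ for every $\mathbf r$, so it denotes $[\![t]\!]$. By Theorem 5.3 the tape is a straight-line program with this unfolding. The backward pass computes the gradient of any straight-line program [10]. It performs $O(T)$ operations on finite maps, at $O(\log T)$ steps each. ∎

The backward pass sums all contributions to a class before propagating them, which is the work done by linear factoring. Apart from counters and comparisons, the whole algorithm performs $O(T)$ arithmetic operations.

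*Remark 5.5 (closed operations).* In [4], function symbols are sent to closed terms, and only the inputs are supplied from outside. Our algorithm can be put in that form. Represent numbers that depend on no input by bare scalars, and store `past` in every node. An operation takes `past` from any operand that is a node, and wraps its bare operands as `Lit` leaves.

*Remark 5.6 (richer source languages).* The proof of Theorem 5.3 also covers terminating programs with recursion, data types and comparisons, the latter acting on `val`. Then `grad` returns the gradient of the executed straight-line program, as tape-based systems do. This is the true gradient wherever the executed program is locally constant. See [16] for the analysis of the exceptional set.

## 6 The Strict Lower Bound

**Theorem 6.1.** *There is a constant $c>0$, depending only on $\kappa$, such that the following holds for all large $n$. Let $W$ be a closed term, possibly depending on $n$. Suppose that for every graph $G$ with $n$ inputs and $|G|\le n^2$, the call-by-value evaluation of $W\,\ulcorner G\urcorner\,[0,\dots,0]$ returns $\nabla[\![G]\!](\mathbf 0)$, takes at most $\rho|G|$ steps, and calls $\ulcorner G\urcorner$ at most $P$ times. Then*

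$$P\rho\;\ge\;\frac{c\,n}{w\log n}.$$

*In the word model we assume $w\ge3\log_2n$ and $|W|\le2^w$. There, the hypothesis is needed only for graphs whose nodes all compute affine functions with integer coefficients of absolute value at most $n$.*

Each call of $\ulcorner G\urcorner$ takes at least $|G|$ steps of its own, and $W$ must make a call. So we may assume $1\le P\le\rho$. Suppose for a contradiction that

$$P\rho\le\frac{\varepsilon n}{w\log n}\tag{1}$$

for a sufficiently small constant $\varepsilon$. In particular, $P^2\le\varepsilon n$. Constants hidden in $O(\cdot)$ depend only on $\kappa$.

### 6.1 What a Strict Program Can Observe

We regard machine values as finite labelled trees. A scalar is a leaf. A constructor has its arguments as children. A closure or stack frame is labelled by its code, and its children are the values it captures. A recursive closure refers to itself implicitly. The closed term $\ulcorner G\urcorner$ is a leaf with a special label, the same for all $G$. No information is lost, because the language cannot compare pointers.

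A *procedure* is a segment of a machine run, seen as a function of the values it starts with. It obtains a node by receiving it as an argument, by allocating it, or by *reading* its parent. Reading a node reveals its label and its children. The course of a procedure is determined by the labels it reads. We subdivide transitions so that each step reads at most one node, which multiplies step counts by a constant.

A *partial value* may have leaves $\bot$. Write $a\sqsubseteq a'$ if $a$ is obtained from $a'$ by replacing some subtrees with $\bot$. A procedure is undefined if it reads $\bot$.

We will also attach sets of *colours* to nodes. Colours are invisible to procedures and are inherited by copies. Newly allocated nodes have none. Let $a\setminus s$ be the result of replacing with $\bot$ every maximal subtree of $a$ whose root has colour $s$.

**Lemma 6.2.** *Let $F$ be a procedure.*

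1. *If $a\sqsubseteq a'$, then $F$ makes the same steps on both for as long as it does not read $\bot$ on $a$. If $F(a)$ is defined, then $F(a)\sqsubseteq F(a')$.*
2. *$F$ makes the same steps on $a$ and on $a\setminus s$ for as long as it reads no node of colour $s$ on $a$. If it terminates without reading one, then $F(a\setminus s)=F(a)\setminus s$.*

*Proof.* By induction on the number of steps, the two runs are in the same control state. The values they hold are related by $\sqsubseteq$ in the first case, and by cutting at $s$ in the second. ∎

### 6.2 The Hard Graphs

Let $g$ range over $\mathbb R^n$ in the real model and over $\{0,1\}^n$ in the word model. We use expression trees

$$E::=g\mid E-E,$$

where the leaf $g$ stands for the graph of $g_1x_1+\dots+g_nx_n$. Let $U(g,h)$ be the complete tree of height $h$ with all leaves $g$. It is the unfolding of a *chain*, which consists of the graph for $g$ followed by $h$ nodes of the form $z-z$.

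Put $K=\lceil3\log_2n\rceil$ and $h_j=2K(P+1-j)$ for $1\le j\le P+1$. A *context of stage 1* is a hole. A *context of stage $j+1$* is obtained from a context $\mathsf C_j$ of stage $j$, a vector $g^{(j)}$ and a word $s\in\{0,1\}^K$. One fills the hole of $\mathsf C_j$ with $U(g^{(j)},h_j)$, and makes a new hole at address $0^Ks$ of that subtree.

The *standard graph* of $E=\mathsf C_j[U(g,h_j)]$ has two parts.

- Its *core* computes $y=E$. It has one chain for each of $g^{(1)},\dots,g^{(j-1)},g$, and one node for each ancestor of the hole.
- Its output is $y-y-\dots-y$ with $P+2$ occurrences of $y$, associated to the left. This equals $-Py$.

All standard graphs have size at most $N_0$, for some power of two $N_0=O(Pn)\le2^K$. We call the evaluation of $W$ on the standard graph of $E$ the *run on $E$*. A *pass* is an evaluation of the core.

**Lemma 6.3.** *In the run on $\mathsf C_j[U(g,h_j)]$:*

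1. *no operation of the core calls the program;*
2. *for $1\le i\le h_j-K$, the operation at height $i$ of the chain for $g$ takes $O(\rho)$ steps, summed over all passes.*

*Proof.* Two graphs with the same unfolding return the same value on the same argument. They also apply the same operations to the same operands, although the order and the multiplicities may differ. Indeed, neither has dead code, and by determinism nodes with equal unfoldings receive equal values. By induction on the evaluation, this remains true when the operations themselves call the program.

For 1, give each of the $P+2$ occurrences of $y$ its own copy of the core. The new graph has the same unfolding and has size $O(P^2n)\le n^2$. If an operation of the core called the program, each of its copies would do so. This exceeds the bound $P$.

For 2, replace the nodes at heights $i,\dots,i+\log_2N_0$ of the chain by a complete binary tree, with $N_0$ nodes at height $i$. The new graph has size at most $3N_0\le n^2$, so $W$ takes $O(\rho N_0)$ steps on it. The passes are as before, except that the operation at height $i$ is now executed $N_0$ times in each. ∎

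Let the *state* $d_p$ be the tuple of the operations, the inputs and the stack at the start of pass $p$. By Lemma 6.3(1), the run on $E$ is described by procedures $\mathrm{Leaf}_g$, $\mathrm{Sub}$ and $\mathrm{Next}$, which do not depend on $E$:

$$V_d(g)=\mathrm{Leaf}_g(d),\qquad V_d(E_0-E_1)=\mathrm{Sub}\big(d,V_d(E_0),V_d(E_1)\big),\qquad d_{p+1}=\mathrm{Next}\big(d_p,V_{d_p}(E)\big).$$

Here $\mathrm{Next}$ resumes the machine and runs it until the next pass starts. The first state $d_1$ does not depend on $E$ either.

When the machine halts, we let $\mathrm{Next}$ return a freshly allocated copy of the output, marked as final. On a final state, $\mathrm{Leaf}_g$ and $\mathrm{Sub}$ return at once, and $\mathrm{Next}$ makes another copy. Thus there are exactly $P$ passes, and $d_{P+1}$ is the output. Lemma 6.3(2) still holds because $P\le\rho$. By (1),

$$\text{every run on a standard graph takes }O(\rho N_0)\le n^2\text{ steps.}\tag{2}$$

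In the word model, an *admissible set* is a nonempty $X\subseteq\{0,1\}^n$, and $\dim X=\log_2|X|$. In the real model, it is a nonempty $C^1$ submanifold of $\mathbb R^n$, with its usual dimension.

**Lemma 6.4 (pigeonhole).** *Let $X$ be admissible. Consider a computation in which only the numerals $g\in X$ vary, and which is finite for each $g$.*

1. *Suppose it produces a tuple of at most $P$ partial values, with at most $k\le n^2$ nodes other than $\bot$ in all. Then this tuple is constant on an admissible $Y\subseteq X$ with $\dim Y\ge\dim X-O(wk)$.*
2. *Suppose a word of $\{0,1\}^K$ is selected as a function of the colours on the nodes it reads and returns. Then this word is constant on an admissible $Y\subseteq X$ with $\dim Y\ge\dim X-K$.*

*Proof.* In the word model, a node is specified by its parent, its position and its label, which takes $O(w)$ bits. So there are $2^{O(wk)}$ outcomes in the first case and $2^K$ in the second. Take the most frequent one.

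In the real model, classify $g$ by its control path: the outcomes of all comparisons, and of the checks that arguments lie in the domains of primitives. There are countably many classes. Each is the intersection of an open set and a closed set, hence a countable union of closed sets. By Baire's theorem, one class contains a nonempty open subset $O$ of $X$.

On $O$, all shapes, colours and non-scalar labels are constant. This proves 2. For 1, the scalar labels define a $C^1$ map from $O$ to $\mathbb R^{k'}$ with $k'\le k$. Restrict it to the open set on which its rank is maximal. By the constant rank theorem, any nonempty fibre is then a submanifold of codimension at most $k$. ∎

### 6.3 Hiding a Subtree from Each Pass

The next lemma says that, after $j-1$ passes, the vector $g$ in the hole of $\mathsf C_j$ can still vary widely. Moreover, the part of the state read by the operations inside the hole is the same for all these $g$, up to and including pass $j$.

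**Lemma 6.5.** *For $1\le j\le P+1$, there are a context $\mathsf C_j$ of stage $j$, an admissible set $X_j$ with*

$$\dim X_j\ge n-(j-1)\cdot O(w\rho\log n),$$

*and partial values $\delta_1,\dots,\delta_j$, such that for every $g\in X_j$:*

- **(A)** *in the run on $\mathsf C_j[U(g,h_j)]$, we have $d_p\sqsupseteq\delta_p$ for all $p\le j$;*
- **(B)** *$V_{\delta_p}(U(g,h_j))$ is defined for all $p\le\min(j,P)$.*

*For $j=P+1$, the value $\delta_{P+1}$ contains no $\bot$.*

*Proof.* For $j=1$, let $X_1$ be the set of all vectors and let $\delta_1=d_1$. Now assume the statement for some $j\le P$. Put $h=h_j$ and $h'=h_{j+1}=h-2K$.

**Step 1: many vectors look alike to nearby operations.** For $g\in X_j$ and $p\le j$, let $a_p(g)=V_{\delta_p}(U(g,h'))$. Starting from $a_p(g)$, apply $a\mapsto\mathrm{Sub}(\delta_p,a,a)$ a total of $K$ times. All of this is defined, by (B).

Let $\nu_p(g)\sqsubseteq a_p(g)$ consist of the nodes of $a_p(g)$ of which some copy is read during these $K$ calls. This is a partial value, since a node can be reached only by reading its parent.

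By (A) and Lemma 6.2(1), these calls make the same steps as the corresponding calls in the run on $\mathsf C_j[U(g,h)]$. By Lemma 6.3(2), the values $\nu_1(g),\dots,\nu_j(g)$ therefore have $O(K\rho)\le n^2$ nodes in all. Lemma 6.4(1) gives an admissible $Y\subseteq X_j$ on which they take constant values $\nu_1,\dots,\nu_j$, with

$$\dim Y\ge\dim X_j-O(wK\rho).$$

**Step 2: most positions are not examined any further.** Fix $g\in Y$. From now on, $d_1,d_2,\dots$ are the states of the run on $E=\mathsf C_j[U(g,h)]$. We view each $V_{d_p}(E)$ as computed along the tree $E$, with one call at every address.

For $s\in\{0,1\}^K$, *site $s$* is the address $0^Ks$ below the hole. The *mixers* are the addresses $0^Ku$ with $|u|<K$. In pass $p\le j$, the value computed at any site extends $a_p(g)$, and hence extends $\nu_p$. Once the value at site $s$ has been computed, we add colour $s$ to all its nodes outside $\nu_p$. Colours then propagate through later calls and states. A node gains at most one colour per pass.

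Call $s$ *exposed* if a node of colour $s$ is read during passes $1,\dots,j$ or during the calls to $\mathrm{Next}$ that follow them. We claim that at most $3Pn^2$ colours are exposed. The calls in pass $p$ are of three kinds.

- At an address with no site strictly below it, the coloured computation depends only on $d_p$ and on the subtree. So there is at most one such computation for each node of the standard graph.
- The proper ancestors of the top mixer correspond to distinct nodes of the standard graph.
- The mixers make the same steps as the $K$ calls of Step 1. By the definition of $\nu_p$, they read no node that gained a colour in pass $p$. If the colours added in pass $p$ are erased, all sites hold the same coloured value. Hence all mixers of a given height read the same colours.

So in each pass, each node of the standard graph accounts for at most three different sequences of colours read. Each sequence is no longer than the call at that node in the actual run. Together with the calls to $\mathrm{Next}$, this gives at most $3n^2$ reads, by (2). Each read meets at most $P$ colours, which proves the claim.

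**Step 3: choosing the position.** For $g'\in Y$ and $p\le\min(j+1,P)$, consider the evaluation of $V_{d_p}(U(g',h'))$ along its chain, where $d_p$ is the coloured state of Step 2.

Suppose $p\le j$. Since $d_p\sqsupseteq\delta_p$, properties (A) and (B) for $g'$ show that this evaluation makes the same steps as in the run on $\mathsf C_j[U(g',h)]$. It therefore ends within $n^2$ steps, and its result extends $a_p(g')\sqsupseteq\nu_p$.

Call $s$ *bad for $g'$* if colour $s$ occurs in one of the following places:

- on a node read during the first $n^2$ steps of one of these evaluations;
- for some $p\le j$, on a node of the result that lies within $\nu_p$.

At most $P(Pn^2+n^2)$ colours are bad for $g'$. Counting the exposed ones as well, at most $5P^2n^2<n^3\le2^K$ colours are excluded. Assign to $g'$ the least remaining colour. By Lemma 6.4(2), this assignment has a constant value $s$ on an admissible $X_{j+1}\subseteq Y$ with $\dim X_{j+1}\ge\dim Y-K$. This gives the required bound on the dimension.

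Form $\mathsf C_{j+1}$ from $\mathsf C_j$, $g$ and $s$. The new partial values are

$$\delta'_p=d_p\setminus s\qquad(p\le j+1).$$

**Step 4: the replacement goes unnoticed.** Let $g'\in X_{j+1}$, and let $d'_p$ be the states of the run on $E'=\mathsf C_{j+1}[U(g',h')]$. The trees $E$ and $E'$ differ only in the subtree at site $s$. We prove (A), namely $d'_p\sqsupseteq\delta'_p$, by induction on $p\le j+1$. It is clear for $p=1$.

Assume it for some $p\le j$. Since $s$ is not bad for $g'$, Lemma 6.2 gives

$$V_{d'_p}(U(g',h'))\;\sqsupseteq\;V_{\delta'_p}(U(g',h'))\;=\;V_{d_p}(U(g',h'))\setminus s\;\sqsupseteq\;\nu_p .\tag{3}$$

Let $a$ be the coloured value at site $s$ in pass $p$ of the run on $E$. All its nodes outside $\nu_p$ have colour $s$, so $\nu_p\sqsupseteq a\setminus s$. By (3), the value at site $s$ in the run on $E'$ extends $a\setminus s$.

Outside this subtree the two runs call the same procedures. In the run on $E$ these read no node of colour $s$, because $s$ is not exposed. We apply both parts of Lemma 6.2 from the leaves upwards. At each address, the value in the run on $E'$ extends the value in the run on $E$ cut at $s$. One more application, to $\mathrm{Next}$, gives $d'_{p+1}\sqsupseteq\delta'_{p+1}$.

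For $p\le j$, property (B) is part of (3). Suppose $p=j+1\le P$. The first $n^2$ steps of the evaluation of $V_{d_p}(U(g',h'))$ read no node of colour $s$. So the same steps are made with $\delta'_p$, and hence with $d'_p$. The evaluation with $d'_p$ is part of the run on $E'$, and ends within $n^2$ steps by (2). Thus $V_{\delta'_p}(U(g',h'))$ is defined.

Finally, if $j=P$, then $d_{P+1}$ is freshly allocated and has no colours. So $\delta'_{P+1}$ contains no $\bot$. ∎

*Proof of Theorem 6.1.* By Lemma 6.5 and (1), $\dim X_{P+1}\ge n-O(\varepsilon n)\ge1$. So $X_{P+1}$ has at least two elements. For every $g\in X_{P+1}$, the run on $\mathsf C_{P+1}[g]$ has the same output $\delta_{P+1}$.

Every tree $U(\cdot,h)$ with $h\ge1$ denotes the zero function, and the sibling of the last hole is the leaf $g^{(P)}$. Hence the standard graph of $\mathsf C_{P+1}[g]$ has gradient $\pm P\,(g-g^{(P)})$, with a sign that does not depend on $g$. Distinct vectors $g$ give distinct gradients, a contradiction.

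In the word model, all graphs used in the proof have integer coefficients of absolute value at most $P\le n$ at every node, as required. ∎

**Corollary 6.6.** *In the real model, let $W$ be a call-by-value gradient combinator.*

1. *If $W$ calls the program once, its worst-case overhead on graphs with $n$ inputs is $\Omega(n/\log n)$.*
2. *In any case, this overhead is $\Omega(\sqrt{n/\log n})$. There are arbitrarily large graphs $G$ on which $W$ takes $\Omega(|G|^{5/4}/\sqrt{\log|G|})$ steps.*

*Proof.* Apply Theorem 6.1 with $P=1$ and with $P=\lfloor\rho\rfloor$, where $\rho$ is the worst-case ratio over graphs of size at most $n^2$. For the last claim, use $n\le|G|\le n^2$. ∎

Part 1 covers every attempt to implement the transformation of [4] in a strict pure language by choosing a representation of backpropagators and redefining the arithmetic. None improves on forward mode by more than a logarithmic factor in the worst case.

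Part 2 also applies to recovering sharing, since the backward pass adds only $O(|G|\log|G|)$ steps. Under call-by-need, both tasks take $O(|G|\log^2|G|)$ steps.

## 7 Conclusion and Perspectives

**On linear factoring.** The efficiency that [4] obtains from linear factoring is available, up to a factor $\log^2T$, from ordinary call-by-need evaluation with recursive definitions. The program's $\lambda$-structure is left unchanged and no effect is added. In a strict language, a deterministic algorithm with polylogarithmic overhead must use effects, such as memoization, or go beyond overloading. This accounts for the design of the algorithms in [14, 21, 23].

**On complexity.** Two gaps remain. We do not know whether the lazy overhead can be reduced below $\log^2T$. For strict combinators that rerun the program, the optimal overhead lies between $\sqrt{n/\log n}$ and $n$. The square root arises because our adversary spends $O(\rho\log n)$ dimensions on each of up to $\rho$ passes.

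**On randomness.** The lower bound concerns deterministic combinators that are always correct. Its hard graphs depend on the combinator, so it does not apply to methods that name subexpressions by random fingerprints. Theorem 5.3 shows that in a lazy language such fingerprints are unnecessary for near-linear time.
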